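\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cV}{\mathcal V}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\title{Fixed width treelike neural networks capacity --\\
sharp lower bounds and the role of width two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stojnic \cite{S} used Random Duality Theory (RDT) to bound from above the memory capacity of
\emph{treelike committee machines} (TCM) with $d$ hidden neurons and a generic activation. For
quadratic and ReLU activations, these bounds were found numerically to be largest at $d=2$. We
make the theory two-sided. For every continuous activation and every even $d$ we prove explicit
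\emph{lower} bounds on the capacity, valid for all iid subgaussian inputs. They show that a
network without ties stores at least $2$ patterns per weight, and strictly more unless it computes
a perceptron. For ReLU with $d=2$ and Gaussian inputs, we replace the bound $3.81$ of \cite{S} by
the \emph{exact} capacity $4/3$. For ReLU, and for every strictly monotone nonaffine activation,
$d=2$ turns out to be the unique width with the \emph{smallest} capacity. The main tool is an
isoperimetric inequality for the Parisi functional of a treelike network.

\medskip\noindent\textbf{Index Terms: TCM neural networks; Capacity; Gaussian isoperimetry;
Generic activations.}
\end{abstract}

\section{Introduction}

A perceptron with $n$ weights can store $2n$ randomly labeled patterns \cite{Cover,Gardner}. It is
natural to ask what is gained by dividing the same weights among $d$ nonlinear hidden neurons, and
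which $d$ is best. Upper bounds cannot settle either question, because a larger upper bound need
not mean a larger capacity. This paper supplies lower bounds strong enough to compare the true
capacities of different networks.

\subsection{Treelike neural networks -- mathematical basics}

\noindent\textbf{\emph{Architecture:}} Let $n=dN$. The $i$-th input consists of blocks
$x_{i1},\dots,x_{id}\in\R^N$, and the weights are $z=(z_1,\dots,z_d)\in\Sigma_N=(S^{N-1})^d$. With
activation $f$, the network outputs $\sign F(h_i(z))$, where
\[
h_i(z)=(x_{i1}\cdot z_1,\dots,x_{id}\cdot z_d),\qquad
F(q)=\sum_{j>d/2}f(q_j)-\sum_{j\le d/2}f(q_j).
\]
The unit norms and the output weights are those of \cite{S}.

\smallskip\noindent\textbf{\emph{Memory capacity:}} A data set with labels $y_1,\dots,y_m\in\{\pm1\}$
is \emph{memorized} if some $z\in\Sigma_N$ has $y_iF(h_i(z))>0$ for all $i$. Take
$m=\lfloor\alpha n\rfloor$ and let $N\to\infty$ with $d$ fixed. We write $c(d;f)\ge a$ if the
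probability of memorization tends to $1$ for all $\alpha<a$, and $c(d;f)\le a$ if it tends to $0$
for all $\alpha>a$. Equality means both, and $c(d;f)>a$ means $c(d;f)\ge a'$ for some $a'>a$.

\subsection{Technical assumptions}

\noindent\textbf{\emph{Network assumptions:}} The width $d$ is even, and $f$ is continuous and
nonconstant. A \emph{tie}, $F=0$, matches neither label. Section \ref{sec:relu} also treats the
convention $\sign(0)=1$.

\smallskip\noindent\textbf{\emph{Data assumptions:}} The labels are independent uniform signs,
independent of the inputs. (In \cite{S} all labels are set to $1$. Its formulas take the same value
for either label.) The input entries are iid standard normals. All our \emph{lower} bounds hold
more generally for iid entries from any fixed centered subgaussian law of variance one, such as
uniform $\pm1$.

\subsection{Prior work}

\underline{\emph{Upper bounds:}} RDT and partially lifted (pl) RDT bounds were obtained for sign
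activations in \cite{S1,S2} and for generic activations in \cite{S}. Montanari and Zhou
\cite{MZ1} give upper bounds for fully connected two-layer networks.

\underline{\emph{Statistical physics:}} Replica predictions for TCMs begin with \cite{BHS,EKTVZ}.
Wide networks with other activations are studied in \cite{BMZ,ZP,AMZ}, and by fully lifted RDT in
\cite{S3}. Zavatone-Veth and Pehlevan \cite{ZP} predicted, at $d=\infty$, that nonlinearity
increases the capacity. They also noted that narrow ReLU networks may behave differently because
ties have positive probability. Theorems \ref{thm:two} and \ref{thm:relu} make both points
rigorous. We know of no earlier proof of either.

\underline{\emph{Variational formulas:}} The free energy of a \emph{single} spherical neuron with
a nonconvex potential was determined recently \cite{OA,AL}; see also \cite{CM}. Our Lemma
\ref{lem:crit} is a $d$-neuron counterpart of the existence half of such a formula. It is proved
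by the cavity scheme of \cite{ASS} and Panchenko's synchronization theory \cite{Pbook,Pms}. A
formula of this kind is an infimum over functions, so a lower bound requires an inequality valid
for \emph{every} order parameter. Proving that inequality is our main task.

\underline{\emph{Other tools:}} We use the stochastic control view of the Parisi functional
\cite{AC,Lehec}. Related martingale formulations appear in \cite{Mourrat,MZ2}, and a reduction from
several species to one, for Gaussian spin glasses, appears in \cite{BS2}. The geometric input is
due to Borell \cite{B75,B85}.

\subsection{Contributions}

\textbf{\emph{(i)}} Theorem \ref{thm:main} adds two explicit lower bounds to the generic upper
bound of \cite{S}, and sharpens the RDT upper bound in the presence of ties.
\textbf{\emph{(ii)}} Theorem \ref{thm:two} shows that, among networks without ties, only the
perceptron has the minimal capacity $2$, and it gives a width-independent formula for the gain.
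\textbf{\emph{(iii)}} Theorems \ref{thm:quad}--\ref{thm:cos} treat particular activations. Table
\ref{tab} summarizes the outcome.

\begin{table}[h]
\centering
\caption{The capacity $c(d;f)$ for Gaussian inputs}\label{tab}
\smallskip
\begin{tabular}{llll}
\hline\hline
Activation & Width & Reported in \cite{S} & This paper\\ \hline
strictly monotone, nonaffine & $d=2$ & -- & $=2$\\
 & $d\ge4$ & -- & $>2$\\ \hline
quadratic & $d=2$ & $\le4.065$ & $>2.5$\\
 & $d\ge 4$ & $\le 3.657$ ($d=4$) & $\ge2.1$\\ \hline
ReLU & $d=2$ & $\le3.810$ & $=4/3$\\
 & $d\ge4$ & $\le3.066$ ($d=4$) & $>1.75$, and $>2$ for large $d$\\ \hline
$\cos(\omega x)$, $\omega\to\infty$ & any & -- & $(1+o(1))\log_2\omega$\\ \hline\hline
\end{tabular}
\end{table}

\section{Geometric description of network data processing}

Let $A_y=\{q\in\R^d:yF(q)>0\}$. Memorization means that $h_i(z)\in A_{y_i}$ for all $i$. The sets
$A_{\pm1}$ are open, nonempty and disjoint, and swapping the two halves of the coordinates
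exchanges them. Write $A=A_y$ for a uniform sign $y$. The law of $A$ is invariant under the group
$\mathcal G$ of coordinate permutations that preserve or swap the two halves. This group is
transitive on $\{1,\dots,d\}$.

Throughout, $g,g'\in\R^d$ and $g_0\in\R$ are independent standard normals, independent of $y$.
The standard normal density and distribution function are $\phi$ and $\Phi$. For $0\le t<1$ and a
Borel set $S$, put $p_t^S(x)=\P(x+\sqrt{1-t}\,g'\in S)$. Define
\[
p_t=p_t^A(\sqrt t\,g),\qquad Y_t=\Phi^{-1}(p_t),\qquad L_t=\log\frac1{1-t},
\]
and, for $\eta\ge0$,
\begin{equation}\label{eq:thb}
\theta(t,\eta)=\P(Y_t+g_0<-\eta),\qquad b(t,\eta)=\E\max(\eta,-Y_t-g_0)^2 .
\end{equation}
A half-space maximizes $|\E g'1_S(g')|$ among sets of given Gaussian measure. Hence
$|\nabla p_t^S|\le\phi(\Phi^{-1}(p_t^S))/\sqrt{1-t}$, and for $S$ of Gaussian measure in $(0,1)$,
\begin{equation}\label{eq:lip}
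g\mapsto\Phi^{-1}(p_t^S(\sqrt t\,g))\quad\text{is }\sqrt{t/(1-t)}\text{-Lipschitz}.
\end{equation}
In particular $Y_t$ has moments of all orders.

\begin{theorem}[Two-sided capacity bounds; generic activation]\label{thm:main}
Set
\[
c_1=\sup_{0\le t<1,\ \eta\ge0}\min\Big\{\frac1{\theta(t,\eta)},\frac{1+L_t}{b(t,\eta)}\Big\},\qquad
c_2=\int_0^1\frac{dt}{2(1-t)\,\E\log(1/p_t)},\qquad
\hat c=\frac1{\E\dist(g,A)^2}.
\]
Then
\[
\boxed{\ \max(c_1,c_2)\le c(d;f)\le\hat c.\ }
\]
If $A_{\pm1}$ are convex cones, then $c(d;f)=\hat c$.
\end{theorem}

Section \ref{sec:up} proves the upper bound and Section \ref{sec:low} proves the lower bounds.

\section{RDT based upper bound}\label{sec:up}

The argument of this section is the plain RDT argument of \cite{S}. The only difference is that
\cite{S} measures the distance to $\{F\ge0\}$, which can be much larger than the closure of
$\{F>0\}$. Let $X_j\in\R^{m\times N}$ have rows $x_{ij}$, and let $h(z)\in\R^{m\times d}$ have rows
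$h_i(z)$.

\begin{lemma}[Random dual]\label{lem:up}
Let $Q\subset\R^{m\times d}$ be closed, let $G\in\R^{m\times d}$ be standard normal, and let
$\chi^2_n$ be an independent chi-square variable. Then
$\P(\exists z\in\Sigma_N:h(z)\in Q)\le2^d\,\P(\dist(G,Q)^2\le\chi_n^2)$.
\end{lemma}

\begin{proof}
By exhaustion we may take $Q$ compact. Let $G_j,q_j$ denote columns, and let $H_j\in\R^N$ and
$g_j\in\R$ be further independent standard normals. Consider
\[
\mathcal X=v\cdot X_jz_j+g_j-v\cdot q_j,\qquad \mathcal Y=v\cdot G_j+H_j\cdot z_j-v\cdot q_j,
\]
minimized over $(z,q)\in\Sigma_N\times Q$ after being maximized over $j\le d$ and $v\in S^{m-1}$.
The covariance of $\mathcal X$ minus that of $\mathcal Y$ is
$1_{j=j'}(1-v\cdot v')(1-z_j\cdot z_j')$. This is nonnegative and vanishes when $z=z'$. Gordon's
theorem \cite{Gordon} therefore gives $\P(\min\max\mathcal X<0)\le\P(\min\max\mathcal Y\le0)$. The
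first event occurs if $h(z)\in Q$ for some $z$ and all $g_j<0$. The second implies that some
$q\in Q$ has $|G_j-q_j|\le|H_j|$ for all $j$. Square and sum over $j$.
\end{proof}

Condition on the labels and take $Q=\prod_i\overline{A_{y_i}}$. The law of large numbers gives
$c(d;f)\le\hat c$.

\section{Isoperimetry based lower bounds}\label{sec:low}

The proof has four steps: 1) reducing memorization to a variational inequality; 2) equalizing the
hidden neurons; 3) comparing with a half-line; 4) handling the half-line.

A \emph{profile} on $[t,1]$ is a positive, nonincreasing, concave, piecewise linear function
$\Lambda$. Thus $\gamma=-\Lambda'$ is a nonnegative nondecreasing step function. Let
$\Lambda_1,\dots,\Lambda_d$ be profiles with a common end value $\Delta=\Lambda_j(1)$. List $0$
and all values of the $\gamma_j$ as $0=\zeta_0<\dots<\zeta_k$. For a Brownian motion $B$ in $\R^d$,
let $\xi_l\in\R^d$ have coordinates $\int_t^11_{\gamma_j(s)=\zeta_l}\,dB^j_s$. For $u:\R^d\to\R$
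bounded above and of at most quadratic growth, the Parisi recursion is
\begin{equation}\label{eq:rec}
U_k=u(x+\xi_0+\dots+\xi_k),\qquad U_{l-1}=\zeta_l^{-1}\log\E_{\xi_l}e^{\zeta_lU_l},\qquad
\cP_{t,x}(u)=\E U_0 .
\end{equation}
For a nonempty closed set $K$ define
\[
V_K(t,x;\Lambda_1,\dots,\Lambda_d)=-\cP_{t,x}\big(-\dist(\cdot,K)^2/2\Delta\big).
\]
We write $V_K(t,x;\Lambda)$ when all the profiles equal $\Lambda$.

We approximate $A$ from inside by the random compact set
\begin{equation}\label{eq:K}
K=K_y=\{q:|q|\le1/\rho,\ \dist(q,A_y^c)\ge\rho\},
\end{equation}
where $\rho>0$ is small enough that $K$ has positive measure. Its law is $\mathcal G$-invariant.
For profiles on $[0,1]$ put
\[
\cV=\E_yV_{K_y}(0,0;\Lambda_1,\dots,\Lambda_d),\qquad W(s)=\frac1d\sum_{j=1}^d\frac1{\Lambda_j(s)} .
\]

\subsection{Reducing memorization to a variational inequality}

\begin{lemma}[Memorization criterion]\label{lem:crit}
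Let $\alpha>0$. Suppose that for some $\rho$, and all profiles on $[0,1]$ with a common end value,
\begin{equation}\label{eq:crit}
2\alpha\cV\le\int_0^1W(s)\,ds .
\end{equation}
Then $c(d;f)\ge\alpha$, for Gaussian and for subgaussian inputs.
\end{lemma}

We use three known facts. Enumerate the rational points of $[0,1]^d$ as $v_1,v_2,\dots$. For
$a=(a_{k,p})_{k,p\ge1}$ with entries in $[0,3]$, let $H_a$ be the centered Gaussian field on a
product of $d$ unit spheres with covariance
\[
\sum_{k,p}4^{-k-p}a_{k,p}^2\Big(\frac1d\sum_jv_{k,j}\,z_j\cdot z_j'\Big)^p .
\]
Add $\sigma H_a$ to an independent Hamiltonian, and let $Z$ and $\langle\cdot\rangle$ be the
partition function and Gibbs average.
\begin{itemize}
\item[(P1)] If $\sigma\to\infty$ and $\sup_a\E|\log Z-\E\log Z|=o(\sigma^2)$, then the
multi-species Ghirlanda--Guerra identities hold asymptotically, on average over iid $a_{k,p}$
uniform in $[1,2]$. See \cite[Theorem 3.2]{Pbook}, \cite[Theorems 2, 3]{Pms}, and \cite{BS1} for
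spheres.
\item[(P2)] Suppose a limit law of the overlaps $(z^\ell_j\cdot z_j^{\ell'})_{j,\ell\ne\ell'}$ of
Gibbs samples satisfies these identities. Then it is a weak limit of laws in which all $d$ overlaps
are nondecreasing $[0,1]$-valued functions of the tree overlap of one finite Ruelle cascade
\cite[Theorem 4 and Section 5]{Pms}.
\item[(P3)] On such a cascade, let $h$ have independent unit variance Gaussian coordinates whose
covariances between distinct samples are these overlaps. Then
$\E\log\langle e^{u(h)}\rangle=\cP_{0,0}(u)$, where $\gamma_j\le1$ is the distribution function of
the $j$-th overlap \cite[Theorem 2.9]{Pbook}. This quantity is additive over independent fields.
\end{itemize}

\begin{proof}[Proof of Lemma \ref{lem:crit}]
\textbf{\emph{(i) A soft model.}} Let $K_y'$ be the closed $\rho/2$-neighborhood of $K_y$.
Multiplying $1+|q|^2$ by a smooth cutoff and a small constant, we get a smooth $\varphi_y\ge0$
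with bounded Hessian such that
\[
C^{-1}\dist(\cdot,K_y')^2\le\varphi_y\le\dist(\cdot,K_y)^2,\qquad|\nabla\varphi_y|^2\le C\varphi_y .
\]
Fix $\Delta>0$. Group the patterns into batches of size $\lceil\alpha d\rceil$. Declare each
pattern \emph{active} independently with probability $\alpha d/\lceil\alpha d\rceil$. Put
$u_i=-\varphi_{y_i}/2\Delta$ for active patterns and $u_i=0$ otherwise. Let
$Z_N=\int_{\Sigma_N}\exp\sum_iu_i(h_i(z))\,dz$, with $N$ batches and $dz$ the uniform probability.
We first show that, for Gaussian inputs,
\begin{equation}\label{eq:free}
\E\log Z_N\ge-\frac n2\log(1+1/\Delta)-o(n).
\end{equation}

Let $\langle\cdot\rangle$ be any probability on the weights that is independent of pattern $i$. By
Jensen's inequality,
\begin{equation}\label{eq:jen}
\langle u_i(h_i)\rangle\le\log\langle e^{u_i(h_i)}\rangle\le0,
\end{equation}
so the middle term is bounded in $L^2$. This has two consequences. First, by the Efron--Stein
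inequality, each pattern contributes $O(1)$ to the variance of a log partition function. Second,
truncating the logarithm and approximating it by polynomials,
$\E\log\langle e^{u_i(h_i)}\rangle$ is a uniform limit of linear combinations of the moments
$\E\langle e^{u_i(h_i)}\rangle^\ell$. For Gaussian inputs it is therefore a continuous function of
the law of the overlaps. The same holds for a batch.

Let $\sigma=N^{1/3}$ and $N^{3/4}\le M\le N$. Let $\cF(M,M')$ be the expected log partition
function on $\Sigma_M$ with $M'$ batches and perturbation $\sigma H_a$, averaged also over $a$.
Below, $Z$ and $\langle\cdot\rangle$ refer to the system $(M,M)$. Errors $o(1)$ are uniform in $M$
as $N\to\infty$. Clearly
\begin{equation}\label{eq:batch}
\cF(M,M+1)-\cF(M,M)=\E\log\Big\langle\exp\sum_{i\in\text{new batch}}u_i(h_i)\Big\rangle .
\end{equation}

\textbf{\emph{(ii) Adding a dimension.}} For $0<\epsilon\le\Delta$ let
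$\psi(q)=(1+1/\epsilon)^{d/2}e^{-|q|^2/2\epsilon}$, so that $\E\psi(g)=1$. Let
$h(z)=(x_j\cdot z_j)_j$ for a fresh Gaussian input $x$. We claim that, with $C$ independent of
$\epsilon$,
\begin{equation}\label{eq:dim}
\cF(M,M)-\cF(M-1,M)\ge-\E\log\langle\psi(h)\rangle-C\epsilon-o(1).
\end{equation}
By rotational invariance we may take each $x_j$ along the last axis. Write
$z_j=(\sqrt{1-\tau_j^2}\,z_j',\tau_j)$, and let $Z(\tau)$ be the partition function over
$z'\in\Sigma_{M-1}$ with $\tau$ fixed. Then $\E\log Z(0)=\cF(M-1,M)$.

On the slice $\tau$, an overlap $R_j$ of the $z'$ variables becomes $R_j+\tau_j^2(1-R_j)$, and all
variances are unchanged. Gaussian integration by parts therefore gives
\[
\Big|\frac{\partial\,\E\log Z(\tau)}{\partial(\tau_j^2)}\Big|
\le\sum_i\E\langle|\nabla u_i(h_i)|^2\rangle_\tau+C\sigma^2\le CM .
\]
For the last step use $|\nabla u_i|^2\le-Cu_i$. Tilting by $e^{u_i}$ can only lower the mean of
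$-u_i$, so $\E\langle-u_i(h_i)\rangle_\tau\le-\E u_i(g)$.

Now $Z\langle\psi(h)\rangle=\E_\tau[\Psi Z(\tau)]$, where
$\Psi=\psi(|x_1|\tau_1,\dots,|x_d|\tau_d)$. Let $\tilde\E$ average over $x$ and over the law of
$\tau$ tilted by $\Psi$. Jensen's inequality gives
\[
\cF(M,M)+\E\log\langle\psi(h)\rangle\ge\E\log\E_\tau\Psi+\cF(M-1,M)-CM\tilde\E|\tau|^2 .
\]
We have $|x_j|/\sqrt M\to1$ in probability, and $\sqrt M\tau$ converges in law to $g$. Hence
$\E\log\E_\tau\Psi\to0$ and $M\tilde\E|\tau|^2\to d\epsilon/(1+\epsilon)$. Uniform integrability
holds in the first limit by Jensen's inequality, and in the second because the tilt lowers the mean
of each $\tau_j^2$. This proves \eqref{eq:dim}.

\textbf{\emph{(iii) Summing the increments.}} Let $\Gamma$ be the right side of \eqref{eq:batch}
minus $\E\log\langle\psi(h)\rangle$. As in (i), $\Gamma$ is a bounded continuous function of the law
of the overlaps. We bound it on a finite cascade using (P3). Put $\lambda_j(s)=\int_s^1\gamma_j\le1-s$
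and $\Lambda_j=\Delta+\lambda_j$. Since $\cP$ is monotone, the batch term is at least
$-\alpha d\cV$. Computing the Gaussian integrals in \eqref{eq:rec} gives
\[
-\cP_{0,0}(\log\psi)=\frac12\sum_j\int_0^1\Big(\frac1{\epsilon+\lambda_j(s)}-\frac1{\epsilon+1-s}\Big)ds
\ge\frac d2\int_0^1W-\frac d2\log(1+1/\Delta).
\]
The inequality holds because each integrand is nonincreasing in $\epsilon$. By \eqref{eq:crit},
$\Gamma\ge-\frac d2\log(1+1/\Delta)$ on every finite cascade.

For our Gibbs measures $\operatorname{Var}\log Z\le C(N+\sigma^2)=o(\sigma^4)$, so (P1) applies. It
follows that the average of $\Gamma$ over $a$ is at least $-\frac d2\log(1+1/\Delta)-o(1)$.
Otherwise, along a subsequence, we could fix $a$ so that this bound fails by a fixed amount while
the Ghirlanda--Guerra identities hold in the limit \cite[Lemma 3.3]{Pbook}. That would contradict
(P2) and the continuity of $\Gamma$.

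Add \eqref{eq:batch} and \eqref{eq:dim}, and sum over $M$. The sum telescopes. The initial term is
at least $-CN^{3/4}$ by Jensen's inequality. Also
$\cF(N,N+1)\le\cF(N,N)\le\E\log Z_N+C\sigma^2$. Letting $\epsilon\downarrow0$ proves \eqref{eq:free}.

\textbf{\emph{(iv) Subgaussian inputs.}} We use Lindeberg replacement, as in \cite{MS}. Let $Z_N'$
be the part of the integral $Z_N$ over $D=\{z:\max_j\|z_j\|_\infty\le N^{-1/4}\}$. For Gaussian
inputs, rotational invariance shows that $\E[Z_N'/Z_N]$ is the uniform measure of $D$, which tends
to $1$. Both logarithms have variance $O(N)$, so \eqref{eq:free} holds for $Z_N'$.

Replace the Gaussian patterns by subgaussian ones, one at a time. For fixed $\ell$, the
multivariate central limit theorem shows that $\E\prod_{r\le\ell}e^{u_i(h_i(z^r))}$ changes by
$o(1)$, uniformly over $z^1,\dots,z^\ell\in D$. By the moment approximation in (i), each
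replacement changes $\E\log Z_N'$ by $o(1)$. So \eqref{eq:free} holds for $Z_N'$ with subgaussian
inputs, and the variance is still $O(N)$. Thus, with high probability, some $z$ satisfies
\[
\sum_{i\text{ active}}\varphi_{y_i}(h_i(z))\le n\Delta\big(\log(1+1/\Delta)+1\big).
\]
Let $m=\lfloor\alpha'n\rfloor$ with $0<\alpha'<\alpha$. With high probability at least $m$ patterns
are active, and activity is independent of the data. Since $\Delta$ is arbitrary, for each
$\beta>0$ there is with high probability a $z\in\Sigma_N$ with
\begin{equation}\label{eq:approx}
\sum_{i\le m}\dist(h_i(z),K'_{y_i})^2\le\beta^2m .
\end{equation}

\textbf{\emph{(v) Removing the remaining errors.}} We need a standard inequality of Kashin type
\cite{Kashin}. For some $\kappa>0$, with high probability,
\begin{equation}\label{eq:kashin}
|X_j^Tv|+\|v\|_1\ge\kappa\sqrt m\,|v|\qquad\text{for all }v\in\R^m,\ j\le d .
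\end{equation}
Indeed, $\|X_j\|\le C_0\sqrt N$ with high probability, and
$\P(|X_j^Tv|\le\sqrt N/2)\le2e^{-c_0N}$ for each unit $v$. A unit vector with
$\|v\|_1\le\kappa\sqrt m$ lies within $\sqrt\kappa$ of a vector with at most $\lceil\kappa m\rceil$
nonzero entries. For small $\kappa$, these unit vectors therefore have a $1/(4C_0)$-net of size at
most $e^{c_0N/2}$. A union bound gives $|X_j^Tv|\ge\sqrt N/4$ for all of them, and
\eqref{eq:kashin} follows.

Comparing support functions, \eqref{eq:kashin} says that every $e\in\R^m$ with $|e|\le\beta\sqrt m$
can be written as $X_jw+e'$ with $|w|\le\beta/\kappa$ and $\|e'\|_\infty\le\beta/\kappa$. Apply this
to the $j$-th coordinates of the displacements that take each $h_i(z)$ to a nearest point of
$K'_{y_i}$. By \eqref{eq:approx} we obtain $w_1,\dots,w_d$ such that the weights
$(z_j+w_j)/|z_j+w_j|$ put \emph{every} $h_i$ within $O(\beta)$ of the bounded set $K_{y_i}'$. For
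small $\beta$, all these points lie in $A_{y_i}$.
\end{proof}

\subsection{Equalizing the hidden neurons}

Condition \eqref{eq:crit} involves $d$ different profiles, while isoperimetry requires a single
one. We pass between the two through an upper bound that is linear in the functions $1/\Lambda_j$.

A \emph{plan} from $(t,x)$ to a closed set $K$ consists of a Brownian motion $(B_s)_{t\le s\le1}$
with $B_t=0$, and a square integrable $K$-valued function $X$ of its path. Let $M_s$ be the
conditional expectation of $X-x-B_1$ given the path up to time $s$. Define measures on $[t,1]$ by
$\nu_j([t,s])=\E(M_s^j)^2$, and put $\nu=\sum_j\nu_j$.

\begin{lemma}[Cost of a plan]\label{lem:plan}
Every plan satisfies $2V_K(t,x;\Lambda_1,\dots,\Lambda_d)\le\sum_j\int_{[t,1]}d\nu_j/\Lambda_j$.
\end{lemma}

\begin{proof}
Let $a_s^j=M_t^j/\Lambda_j(t)+\int_t^sdM^j/\Lambda_j$. Integration by parts and the It\^o isometry
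give
\begin{equation}\label{eq:ibp}
\int_t^1\gamma_ja^j\,ds+\Delta a_1^j=M_1^j,\qquad
\E\int_t^1\gamma_j(a^j)^2ds+\Delta\E(a_1^j)^2=\int_{[t,1]}\frac{d\nu_j}{\Lambda_j}.
\end{equation}
Add the drift $\gamma_ja^j$ to $B^j$, and let $Q$ be the resulting law of $(\xi_0,\dots,\xi_k)$. By
\eqref{eq:ibp}, the endpoint $x+\sum_l\xi_l$ becomes $X-\Delta a_1$. Hence
$\E_QU_k\ge-\frac\Delta2\E|a_1|^2$ for $u=-\dist(\cdot,K)^2/2\Delta$.

Let $D_l$ be the relative entropy of $(\xi_0,\dots,\xi_l)$ under $Q$ with respect to its original
law. An adapted drift $v$ changes Wiener measure by relative entropy at most $\frac12\E\int|v|^2$
\cite[Proposition 1]{Lehec}. The variables $\xi_0,\dots,\xi_l$ are unchanged if we delete the
$j$-th drift at the times where $\gamma_j>\zeta_l$. Therefore
\[
D_l\le\frac12\sum_j\E\int_t^11_{\gamma_j\le\zeta_l}\,\gamma_j^2(a^j)^2ds,
\qquad\text{and in particular }D_0=0 .
\]
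The Gibbs variational principle and the chain rule give
$\E_QU_{l-1}\ge\E_QU_l-(D_l-D_{l-1})/\zeta_l$. Sum by parts, with $1/\zeta_{k+1}=0$:
\[
V_K=-\E_QU_0\le-\E_QU_k+\sum_{l=1}^k\Big(\frac1{\zeta_l}-\frac1{\zeta_{l+1}}\Big)D_l
\le\frac\Delta2\E|a_1|^2+\frac12\sum_j\E\int_t^1\gamma_j(a^j)^2ds .
\]
Now use the second identity in \eqref{eq:ibp}.
\end{proof}

\begin{lemma}[Symmetrization]\label{lem:sym}
Let $K$ be the random set \eqref{eq:K}.
\begin{itemize}
\item[(a)] For any choice of plans from $(0,0)$ to the sets $K_y$, we have
$2\cV\le\E_y\int W\,d\nu$.
\item[(b)] If $\Lambda\le1/W$ is a strictly decreasing profile on $[t,1]$, then
$\cV\le\E V_K(t,\sqrt t\,g;\Lambda)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Permuting the coordinates of a plan to $K$ by $\pi\in\mathcal G$ gives a plan to $\pi K$. By
Lemma \ref{lem:plan}, $2V_{\pi K}\le\sum_j\int d\nu_j/\Lambda_{\pi(j)}$. Average over $y$ and a
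uniform $\pi\in\mathcal G$. Then $\pi K$ has the law of $K$, and each $\pi(j)$ is uniform.

(b) Fix $y$ and let $V(s,x)=V_K(s,x;\Lambda)$. Between the breakpoints of $\Lambda$, the recursion
\eqref{eq:rec} is the Cole--Hopf solution of
\[
\partial_sV+\tfrac12\textstyle\sum_j\partial_j^2V-\tfrac12\gamma|\nabla V|^2=0 .
\]
Because $K$ is compact, $V(1,x)-|x|^2/2\Lambda(1)$ is Lipschitz. Completing the square in
\eqref{eq:rec} shows that $V(s,x)-|x|^2/2\Lambda(s)$ is Lipschitz in $x$ with the same constant.
So $\nabla V$ has linear growth, and it is smooth in $x$ for $s<1$.

Extend $\Lambda$ to $[0,t]$ as a constant. We still have $\Lambda\le1/W$, since $W$ is
nondecreasing. Solve $dx_s=\gamma e_s\,ds+dB_s$ with $x_0=0$, where $e_s=-\nabla V(s,x_s)$ for
$s\ge t$ and $e_s=0$ for $s<t$. Let $X$ be a measurably chosen nearest point of $K$ to $x_1$, and
put $e_*=(X-x_1)/\Lambda(1)$. It\^o's formula gives
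\[
\E\int_0^1\gamma|e_s|^2ds+\Lambda(1)\E|e_*|^2=2\,\E V(t,\sqrt t\,g).
\]
The plan $X$ has $M_1=\int_0^1\gamma e_s\,ds+\Lambda(1)e_*$. Let $a$ be the martingale in
\eqref{eq:ibp} for this plan, with all profiles equal to $\Lambda$, and let $I=\int d\nu/\Lambda$.
By the martingale property, the Cauchy--Schwarz inequality and \eqref{eq:ibp},
\[
I=\E\,a_1\cdot M_1=\E\int_0^1\gamma\,a_s\cdot e_s\,ds+\Lambda(1)\,\E\,a_1\cdot e_*
\le\sqrt I\,\sqrt{2\,\E V(t,\sqrt t\,g)} .
\]
Thus $\int W\,d\nu\le I\le2\,\E V(t,\sqrt t\,g)$. Now apply (a).
\end{proof}

\subsection{Comparing with a half-line}

We use two classical facts about a Borel set $S$ of Gaussian measure $p$.
\begin{itemize}
\item[(G1)] The closed $r$-neighborhood of $S$ has measure at least $\Phi(\Phi^{-1}(p)+r)$
\cite{B75}.
\item[(G2)] For $0<s<1$ and $J$ concave and continuous on $[0,1]$, the quantity
$\E J(p_s^S(\sqrt s\,g))$ is smallest when $S$ is a half-space of measure $p$ \cite{B85}.
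\end{itemize}

\begin{lemma}[Isoperimetry for the Parisi functional]\label{lem:iso}
Let $K\subset\R^d$ be closed with Gaussian measure in $(0,1)$, and let $H=[0,\infty)\subset\R$. For
every strictly decreasing profile $\Lambda$ on $[t,1]$,
\[
V_K(t,x;\Lambda)\le V_H\big(t,\sqrt{1-t}\,\Phi^{-1}(p_t^K(x));\Lambda\big).
\]
\end{lemma}

\begin{proof}
Let $t=t_0<\dots<t_k=1$ with $\gamma=\zeta_l$ on $(t_{l-1},t_l)$, and put $\sigma_l=\sqrt{1-t_l}$.
For $l<k$ let $E_l^K(x)=\exp(-\zeta_{l+1}V_K(t_l,x;\Lambda))$, and define $J_l$ by
$E_l^H(x)=J_l(\Phi(x/\sigma_l))$. We show by downward induction that $J_l$ is increasing and
concave, and that $E_l^K\ge J_l(p^K_{t_l})$. The case $l=0$ is the lemma.

For $l=k-1$, let $R\ge0$ be a random variable with $\P(R\ge r)=e^{-\zeta_kr^2/2\Delta}$. By (G1),
\[
E_l^K(x)=\P\big(\dist(x+\sigma_lg,K)\le R\big)
\ge\E\,\Phi\big(\Phi^{-1}(p_{t_l}^K(x))+R/\sigma_l\big)=J_l(p^K_{t_l}(x)).
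\]
For $r\ge0$, the derivative of $p\mapsto\Phi(\Phi^{-1}(p)+r)$ is $e^{-r\Phi^{-1}(p)-r^2/2}$. It is
positive and nonincreasing, so $J_l$ is increasing and concave.

Assume the claim for some $l\ge1$. Since $\zeta_l\le\zeta_{l+1}$, the function
$J=J_l^{\zeta_l/\zeta_{l+1}}$ is increasing and concave. With $x'=x+\sqrt{t_l-t_{l-1}}\,g$,
\[
E_{l-1}^K(x)=\E\,E_l^K(x')^{\zeta_l/\zeta_{l+1}}\ge\E J(p_{t_l}^K(x'))\ge J_{l-1}(p_{t_{l-1}}^K(x)).
\]
The last step is (G2) for the set $(K-x)/\sigma_{l-1}$, together with the half-line identity
$J_{l-1}(\Phi(x/\sigma_{l-1}))=\E J(\Phi(x'/\sigma_l))$. Differentiating this identity in $x$ gives
\[
J_{l-1}'(\Phi(x/\sigma_{l-1}))=\E J'(\Phi(x''/\sigma_l)),
\]
where $x''$ has the law of $x'$ tilted by $\phi(x'/\sigma_l)$. That law is Gaussian, with mean
$x\sigma_l^2/\sigma_{l-1}^2$ and a variance independent of $x$. So $J_{l-1}'$ is positive and
nonincreasing, which completes the induction.
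\end{proof}

\subsection{Handling the half-line}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:main}]
We verify \eqref{eq:crit}. The function $1/W$ is the harmonic mean of the $\Lambda_j$, so it is
positive, nonincreasing and concave. Consequently $W$ is nondecreasing and $r(t)=(1-t)W(t)$ is
nonincreasing. The latter gives $\int_0^tW\ge r(t)L_t$, and therefore
\begin{equation}\label{eq:budget}
\int_0^1W\ge(1+L_t)\,r(t)+\int_t^1(W(s)-W(t))\,ds .
\end{equation}

\textbf{\emph{(i) The bound $c_1$.}} Fix $t$ and $\eta$, and let $\sigma=\sqrt{1-t}$. From
$(t,\sigma Y)$, with $Y\in\R$, take the plan $X=(\sigma Y+\sigma\eta+B_1)_+$ to $H$. It has
$M_1=\max(\sigma\eta,-\sigma Y-B_1)$. So $\nu$ has total mass $(1-t)\E\max(\eta,-Y-g_0)^2$. By the
Clark--Ocone formula, the density of $\nu$ at $s\in(t,1)$ is
\[
\E\big[\P(\sigma Y+B_1<-\sigma\eta\mid B_s)^2\big]\le\P(Y+g_0<-\eta).
\]
Apply Lemmas \ref{lem:sym}(b), \ref{lem:iso} and \ref{lem:plan} in turn, with
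$Y=\Phi^{-1}(p_t^K(\sqrt t\,g))$. This gives $2\cV\le\E\int d\nu/\Lambda$ for every strictly
decreasing profile $\Lambda\le1/W$ on $[t,1]$. Such profiles approximate $1/W$ uniformly:
interpolate linearly and subtract a small multiple of $s$. Let $\theta_K,b_K$ be the quantities
\eqref{eq:thb} with $K$ in place of $A$. Writing $W=W(t)+(W-W(t))$ and using \eqref{eq:budget}, we
obtain
\begin{equation}\label{eq:final}
2\cV\le b_K\,r(t)+\theta_K\int_t^1(W(s)-W(t))\,ds\le\max\Big\{\theta_K,\frac{b_K}{1+L_t}\Big\}\int_0^1W .
\end{equation}
As $\rho\downarrow0$ we have $K\uparrow A$. By \eqref{eq:lip} and dominated convergence,
$\theta_K\to\theta(t,\eta)$ and $b_K\to b(t,\eta)$. So \eqref{eq:crit} holds for every
$\alpha<c_1$, once $\rho$ is small.

\textbf{\emph{(ii) The bound $c_2$.}} Let $\Lambda$ be linear on $[t,1]$, with $\Lambda(t)=1/W(t)$
and $0<\Lambda(1)<\Delta$. By concavity $\Lambda\le1/W$. The recursion has one step, and keeping
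only the endpoints in $K$ gives $V_K(t,x;\Lambda)\le\gamma^{-1}\log(1/p_t^K(x))$. Apply Lemma
\ref{lem:sym}(b) and let $\Lambda(1)\downarrow0$, so that $\gamma^{-1}\to r(t)$. We get
\[
\cV\le(1-t)W(t)\,\E\log\big(1/p_t^K(\sqrt t\,g)\big)\qquad\text{for every }t<1 .
\]
Solve for $W(t)$ and integrate. Monotone convergence as $\rho\downarrow0$ gives \eqref{eq:crit} for
every $\alpha<c_2$.

\textbf{\emph{(iii) Convex cones.}} Now $K$ is convex. Let $\Pi_K$ be the projection onto $K$, let
$T(q)=q-\Pi_Kq$, and take the plan $X=\Pi_KB_1$ from $(0,0)$. The total mass of $\nu$ is
$\E|T(g)|^2$. Almost everywhere $\nabla T$ is symmetric with eigenvalues in $[0,1]$. By the
Clark--Ocone formula and Gaussian integration by parts, the density of $\nu$ on $(0,1)$ is at most
\[
\E\|\nabla T(g)\|_F^2\le\E\operatorname{tr}\nabla T(g)=\E\,g\cdot T(g).
\]
By Lemma \ref{lem:sym}(a), inequality \eqref{eq:final} holds with $t=0$, $b_K=\E|T(g)|^2$ and
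$\theta_K=\E\,g\cdot T(g)$. As $\rho\downarrow0$, $\Pi_Kg\to\Pi_{\bar A}g$ in $L^2$. Since $\bar A$
is a convex cone, $\Pi_{\bar A}g$ is orthogonal to $g-\Pi_{\bar A}g$. So both $b_K$ and $\theta_K$
tend to $\E\dist(g,A)^2$, and \eqref{eq:crit} holds for every $\alpha<\hat c$.

In all three cases Lemma \ref{lem:crit} completes the proof.
\end{proof}

\section{Specialization to particular activations}

\subsection{Linear versus nonlinear activations}

We measure the distance of a network from a perceptron by the barycenter deficit
\[
\delta=1-\frac\pi2\,\big|\E[g\sign F(g)]\big|^2\in[0,1].
\]
Eldan \cite{Eldan} used a quantity of this kind to study stability in Borell's theorem.

\begin{theorem}[The perceptron has the smallest capacity]\label{thm:two}\leavevmode
\begin{itemize}
\item[(a)] If $\P(g\in A)=\Phi(-\kappa)$, then $c(d;f)\ge1/\E(g_0+\kappa)_+^2$. This is Gardner's
capacity of the perceptron with margin $\kappa$.
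\item[(b)] Suppose every level set of $f$ has measure zero. Then
\[
\boxed{\ c(d;f)\ge2+\delta^2/10.\ }
\]
If $f$ is affine, or if $d=2$ and $f$ is strictly monotone, then $c(d;f)=2$. In all other cases
$c(d;f)>2$.
\item[(c)] If $f$ is not affine and $\E f(g_0)^2<\infty$, there is $a>2$ such that $c(d;f)\ge a$
for all large $d$.
\end{itemize}
\end{theorem}

By (b), for $\tanh$, erf, softplus, leaky ReLU and every other strictly monotone nonaffine
activation, $c(2;f)=2<c(d;f)$ for all even $d\ge4$.

\begin{proof}
(a) Take $t=\eta=0$. Since $\kappa\ge0$, we have
$b=\E(g_0+\kappa)_+^2=(1+\kappa^2)\Phi(\kappa)+\kappa\phi(\kappa)\ge\Phi(\kappa)=\theta$.

(b) Ties have probability zero, so swapping the halves of $g$ changes the sign of $Y_t$. Thus $Y_t$
is symmetric given $y$. Let $v=\E Y_t^2$. The density of $Y_t+g_0$ at $x$ is
$\phi(x)\E[\cosh(xY_t)e^{-Y_t^2/2}]$, which lies between $\phi(x)e^{-v/2}$ and $\phi(0)$. Also
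\[
b=\tfrac12(1+v+\eta^2)+\E\big[(\eta^2-(Y_t+g_0)^2)1_{-\eta<Y_t+g_0<0}\big].
\]
It follows that
\begin{equation}\label{eq:est}
\theta\le\tfrac12-\big(\Phi(\eta)-\tfrac12\big)e^{-v/2},\qquad 2b\le1+v+\eta^2+0.54\,\eta^3 .
\end{equation}

It remains to bound $v$. Put $\lambda=t/(1-t)$. By \eqref{eq:lip} and the Gaussian Poincar\'e
inequality, $v\le\lambda$ and $\E Y_t^4\le v^2+4\lambda v\le5\lambda^2$. The Hermite expansion of
$\sign F$ gives
\[
\E(2p_t-1)^2\le\tfrac2\pi(1-\delta)t+t^2 .
\]
Since $\int_0^xe^{-s^2/2}ds\ge x-x^3/6$ for $x\ge0$, we have
$x^2\le\frac\pi2(2\Phi(x)-1)^2+x^4/3$ for all real $x$. Take $t=\delta/8$, so that
$\lambda\le8t/7\le1/7$. Then
\[
v\le(1-\delta)t+\tfrac\pi2t^2+\tfrac53\lambda^2\le(1-\delta)t+3.75\,t^2,\qquad
L_t-v\ge\delta t-3.25\,t^2\ge0.074\,\delta^2 .
\]
Take $\eta=\delta^2/12$. By \eqref{eq:est}, $\theta\le\frac12-0.36\eta$ and
$2b\le1+v+0.008\,\delta^2\le1.16$. Hence $1/\theta\ge2+0.12\,\delta^2$ and
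$(1+L_t)/b\ge2+0.11\,\delta^2$. This proves the boxed bound.

For a unit vector $e$ we have $\E[(e\cdot g)\sign F(g)]\le\sqrt{2/\pi}$. So $\delta=0$ exactly when
$\sign F(q)=\sign(e\cdot q)$ almost everywhere, for some $e$. In that case $\bar A$ is a half-space
and $\hat c=2$. This clearly occurs in the two listed cases.

Conversely, let $\delta=0$. The symmetries of $F$ force $e$ to be proportional to
$(-1,\dots,-1,1,\dots,1)$. By continuity, $F\ge0$ on one side of $e^\perp$ and $F\le0$ on the
other. For $d=2$ this makes $f$ monotone, and strictly so because its level sets are null. For
$d\ge4$, the vanishing of $F$ on $e^\perp$ gives $f(x)+f(x')=2f((x+x')/2)$, so $f$ is affine.

(c) Let $R(t)$ be the correlation of $f(g_1)$ and $f(g_2)$, for standard normals $g_1,g_2$ with
correlation $t$. The Hermite expansion of $f$ shows that $R(0)=0$ and $R'(0)<1$. Fix a small $t>0$
with $(1+L_t)(1-R(t))>1$.

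The moment $\E p_t^\ell$ is the probability that $F>0$ at $\ell$ Gaussian points with pairwise
correlation $t$. By the multivariate central limit theorem, $Y_t$ therefore converges in law to
$\mathcal N(0,R(t)/(1-R(t)))$ as $d\to\infty$. By \eqref{eq:lip}, $Y_t^2$ is uniformly integrable.
At $\eta=0$ the limits of $1/\theta$ and $(1+L_t)/b$ are thus $2$ and $2(1+L_t)(1-R(t))>2$. For a
small $\eta>0$, both limits exceed $2$.
\end{proof}

\subsection{Quadratic activation -- $f(x)=x^2$}

\begin{theorem}[Quadratic activation]\label{thm:quad}
We have $c(d;\mathrm{quad})\ge2.1$ for all even $d$, and $c(2;\mathrm{quad})>2.5$. Moreover, the RDT
and pl RDT upper bounds of \cite{S} are nonincreasing in $d$, as was observed there numerically.
\end{theorem}

\begin{proof}
Since $F$ is even, $\delta=1$, and Theorem \ref{thm:two}(b) gives the first claim.

Let $d=2$ and $t=1/2$. As $F(q)=(q_2+q_1)(q_2-q_1)$, the variable $2p_t-1$ is distributed as a
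product of two independent uniform variables on $(-1,1)$. The Taylor series of the inverse error
function has nonnegative coefficients. It gives $\Phi^{-1}((1+x)/2)^2=\sum_{k\ge1}a_kx^{2k}$ with
$a_k\ge0$, $a_1=\pi/2$ and $a_2=\pi^2/12$. Averaging over a uniform $x$ shows that
$\sum_ka_k/(2k+1)=1$. Therefore
\[
v=\sum_k\frac{a_k}{(2k+1)^2}\le\frac{a_1}9+\frac{a_2}{25}+\frac17\Big(1-\frac{a_1}3-\frac{a_2}5\Big)<0.252 .
\]
With $\eta=0.29$, \eqref{eq:est} gives $\theta<0.4$ and $2b<1.35$. Since $2(1+\log2)/1.35>2.5$,
the second claim follows.

The bounds of \cite[Lemma 3, Theorem 4]{S} depend on $d$ only through $(\chi_k-\chi_k')_+^2/2$,
where $\chi_k,\chi_k'$ are independent chi variables with $k=d/2$ degrees of freedom. Neither bound
increases when this variable increases stochastically. The substitution $s=r(r+x)$ shows that the
density of $|\chi_k-\chi_k'|$ at $x$ is proportional to
\[
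\int_0^\infty(r(r+x))^{k-1}e^{-r^2/2-(r+x)^2/2}dr=e^{-x^2/2}\int_0^\infty\frac{s^{k-1}e^{-s}}{\sqrt{x^2+4s}}\,ds .
\]
The ratio of the densities for $k+1$ and $k$ is proportional to the mean of $s$ under the last
weight. This mean increases with $x$, because $(x_1^2+4s)/(x_2^2+4s)$ increases with $s$ when
$0\le x_1<x_2$. A monotone likelihood ratio gives the required stochastic order.
\end{proof}

\subsection{ReLU activation -- $f(x)=\max(x,0)$}\label{sec:relu}

Here $F$ vanishes on the open negative orthant. Points of this orthant have distance zero from the
set $\{F\ge0\}$ used in \cite{S}, but positive distance from $A$. So $\hat c$ is strictly smaller
than the plain RDT bound of \cite{S} at every width. At $d=2$ it is exact.

\begin{theorem}[ReLU activation]\label{thm:relu}
We have
\[
\boxed{\ c(2;\mathrm{relu})=4/3,\qquad c(d;\mathrm{relu})>1.75\quad\text{for all even }d\ge4.\ }
\]
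Moreover, $c(d;\mathrm{relu})>1.98$ for $d\ge8$, and $c(d;\mathrm{relu})>2$ for all large $d$.
\end{theorem}

\begin{proof}
For $d=2$, the set $A_1=\{q_2>\max(q_1,0)\}$ is a convex cone of angle $3\pi/4$, and so is
$A_{-1}$. For a planar convex cone $S$ of angle $\vartheta$, polar coordinates give
\begin{equation}\label{eq:cone}
\E\dist(g,S)^2=\frac32-\frac\vartheta\pi,\qquad\E\dist(g,S^c)^2=\frac{\vartheta-\sin\vartheta}{2\pi}.
\end{equation}
Thus $\hat c=4/3$, and the last part of Theorem \ref{thm:main} applies.

For general $d$, a tie has probability $2^{-d}$. So Theorem \ref{thm:two}(a) applies with
$\kappa=\Phi^{-1}(\frac12+2^{-d-1})$. This is below $0.08$ for $d\ge4$ and below $0.005$ for
$d\ge8$. Now use $\E(g_0+\kappa)_+^2\le\frac12+\sqrt{2/\pi}\,\kappa+\kappa^2$. The last claim is
Theorem \ref{thm:two}(c).
\end{proof}

The poor performance of width two persists under two natural changes of convention.

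\underline{\emph{Free norms:}} Let $z_1,z_2$ have arbitrary nonzero norms. The normalized fields
must then lie in cones of angles $\pi/2+\vartheta$ and $\pi-\vartheta$, according to the label,
where $\tan\vartheta=|z_2|/|z_1|$. By \eqref{eq:cone}, the mean squared distance is $3/4$ for every
$\vartheta$. Apply Lemma \ref{lem:up} to the union of the corresponding sets $Q$ over
$\vartheta\in[0,\pi/2]$, and use the uniform law of large numbers. The capacity remains $4/3$.

\underline{\emph{The convention $\sign(0)=1$:}} All lower bounds remain valid. For $d=2$, the two
regions are now a cone of angle $3\pi/4$ and its complement. Lemma \ref{lem:up} and \eqref{eq:cone}
bound the capacity by $2/(\frac98-\frac{\sqrt2}{4\pi})<1.976$. So width two is still worse than a
perceptron, and worse than every $d\ge8$.

\subsection{Oscillating activation -- $f(x)=\cos(\omega x)$}

The bound $c_1$ is exact for the perceptron. The next example shows that $c_2$ can be
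asymptotically exact when the capacity is large. Here the plain RDT bound is at least of order
$\omega^2$.

\begin{theorem}[Oscillating activation]\label{thm:cos}
For each fixed even $d$, we have $c(d;\cos(\omega\,\cdot))=(1+o(1))\log_2\omega$ as
$\omega\to\infty$, in the sense that lower and upper bounds of this form hold.
\end{theorem}

\begin{proof}
Here $A=S/\omega$, where $S$ is periodic, and both $S$ and $\bar S$ fill half of the torus
$(\R/2\pi\mathbb Z)^d$. A Gaussian of large variance is nearly uniform on the torus. So for each
$\epsilon>0$ there is $R$ such that $\log(1/p_t)\le\log2+\epsilon$ whenever $\omega^2(1-t)\ge R$.
This gives $c_2\ge\log(\omega^2/R)/(2\log2+2\epsilon)$.

For the upper bound, fix $a\in(0,1)$ and let $m\ge N$. Take a product of $(a^2/\omega)$-nets of the
spheres, of size at most $(3\omega/a^2)^n$. With high probability all $\|X_j\|\le3\sqrt m$.
Memorization then implies $\sum_i\dist(\omega h_i(z),S_{y_i})^2\le9dma^4$ at some net point $z$. By
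Markov's inequality, this has probability at most
\[
(3\omega/a^2)^n\Big(e^{9da^2}\,\E e^{-\dist(\omega g,S)^2/a^2}\Big)^m .
\]
The bracket tends to $1/2$ when $\omega\to\infty$ and then $a\to0$. So, for any $\epsilon>0$ and
all large $\omega$, memorization fails with high probability once
$\alpha\ge(1+\epsilon)\log_2\omega$.
\end{proof}

\section{Conclusion}

We extended the generic upper bounds of \cite{S} to two-sided bounds on the true capacity of fixed
width TCMs. Among networks without ties, the perceptron has the smallest capacity, and every network
that computes something else does strictly better. For ReLU, the maximum of the earlier bounds at
$d=2$ does not carry over to the capacity. The capacity there is exactly $4/3$, the smallest over
all even widths. Width two is also the unique worst width for all strictly monotone nonaffine
activations.

Two questions are not settled here. For the quadratic activation our lower bounds do not meet the
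upper bounds, so we do not decide whether its true capacity is largest at $d=2$. Also, our proof
shows that memorizing weights exist but gives no efficient way to find them.

\end{document}
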